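\documentclass[twoside,10pt]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\title{The tradeoff between synchronization and memory traffic in orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard algorithms orthogonalize a vector against an $m\times j$ basis by
reading the basis twice. We ask how much of this traffic is necessary, in exact
arithmetic, if the basis may be preprocessed at no charge into \emph{any}
representation that depends smoothly on it. Suppose that $P\ge2$ processors each
own $n\ge j^2$ rows, have $W\le n$ words of fast memory, and exchange $O(n/j)$
words. We prove that an algorithm with $S$ global synchronizations reads at
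least $(1+1/S)nj-O(n)$ words per processor. For fixed $S$ this is attained to
leading order, so network latency and memory traffic cannot be minimized
together. For algorithms that are linear in the vector, we show that the traffic
in excess of $nj$ is at least
\[
(1-2/P)^2\Big[\frac{Wj}{S}+(n-W)\min_{1\le K\le S}\Big(\frac jK+2K\Big)\Big]-O(n).
\]
We give an algorithm whose excess is the bracketed quantity plus $O(n)$, provided
that $W\ge3j+8$ and that $S$ is at most $\sqrt{j/2}$ or a multiple of
$\lceil\sqrt{j/2}\,\rceil$. On one processor, with $j$ large, $m\ge j^2$ and
$3j+8\le W\le m/8$, the optimal traffic is $mj+\Theta(m\sqrt j)$, even for
nonlinear smooth algorithms.
\end{abstract}

\section{Introduction}\label{S:intro}

Let $Y$ be a real $m\times j$ matrix of rank $j$, with $m\gg j\ge2$, and let
$\Pi$ be the orthogonal projector onto its range. To \emph{orthogonalize} a
vector $x$ is to compute $(I-\Pi)x$. This is the inner step of column-by-column
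QR factorization and of the Arnoldi process. Classical Gram--Schmidt (CGS) reads
an orthonormal basis once to form inner products, sums them across the
processors, and reads the basis again to subtract. When the basis does not fit
in cache, these two passes account for most of the time.

Demmel, Grigori, Hoemmen and Langou \cite{DGHL} showed that a new representation
of the basis, the tree of $Q$ factors produced by Tall Skinny QR (TSQR), makes
the factorization of a tall matrix optimal in parallel latency and in sequential
memory traffic. They also bounded the work of applying $Q^T$ to one vector, over
all representations of $Q$, by counting parameters \cite[\S5.3]{DGHL}. At the
end of their paper they asked whether bandwidth and latency can be minimized
everywhere on a machine that combines parallelism with a memory hierarchy.

Together these suggest a question. Counting parameters shows that
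orthogonalization needs about one pass over the basis, and it plainly needs one
synchronization. \emph{Is there a representation of the basis that achieves
both?} We show that there is none, and we determine the rate at which one cost
can be exchanged for the other.

Our machine has $P$ processors. Each owns $n=m/P$ rows and has a fast memory of
$W$ words and an unlimited slow memory. The \emph{traffic} of a processor is the
number of words it moves between its two memories. A \emph{synchronization} is
any global exchange, such as an all-reduce or a reduction and broadcast along a
TSQR tree. We write $S$ for the number of synchronizations and $\kappa$ for the
largest number of words that a processor sends and receives in all. For CGS,
$S=1$ and $\kappa=2j$. Arithmetic is exact, and the preprocessing of $Y$ is not
charged. Section~\ref{S:model} makes the model precise.

Table~\ref{T:summary} compares our lower bounds with CGS and with an algorithm
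that we call telescoped Gram--Schmidt (TGS). Two regimes appear. While
$S\le\sqrt{j/2}$, the cost is governed by the $1+1/S$ passes over the basis.
Beyond that point, moving the vector costs more than it saves, and further
synchronizations help only for the rows whose entries stay in fast memory.

\begin{table}[h]
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c|c}
 & CGS & TGS & Lower bound\\ \hline
$S=1$ & $nj$ & $nj$ & $nj$\\[2pt]
$S\le\sqrt{j/2}$ & $nj$ & $\frac{nj}S+2S(n-W)$
 & $\max\{\frac{nj}S,\ \eta(\frac{nj}S+2S(n-W))\}$\\[3pt]
$\lceil\sqrt{j/2}\,\rceil$ divides $S$ & $nj$ & $\frac{Wj}S+2\sqrt{2j}\,(n-W)$
 & $\eta(\frac{Wj}S+2\sqrt{2j}\,(n-W))$\\[3pt] \hline
Sequential ($n=m$) & $mj$ & $2\sqrt{2j}\,(m-W)$ & $2\sqrt j\,(m-2W)$
\end{tabular}
\caption{Traffic per processor in excess of one pass ($nj$ words), omitting
$O(n)$ terms. Here $\eta=(1-2/P)^2$ and $3j+8\le W\le n$. The first three rows
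assume $P\ge2$ and $n\ge j(j+\kappa)$, and the last assumes $m\ge j^2$. The lower
bounds are for algorithms linear in $x$, averaged over the processors.}
\label{T:summary}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For every $P\ge2$, if $j+\kappa\ll n$ and $W\ll nj$, then $S$
synchronizations require $1+1/S$ passes over the basis
(Theorem~\ref{Th:passes}). In particular, no representation improves on the
leading term of CGS unless it synchronizes more often.
\item For linear algorithms we find the next term, with its constant and its
dependence on $W$, up to the factor $\eta$, which tends to $1$ as $P$ grows
(Theorem~\ref{Th:full}).
\item On one processor, where synchronization is free, the parameter count is
still not attainable. For large $j$, $m\ge j^2$ and $W\le m/4$, a linear
algorithm moves $\Omega(m\sqrt j)$ further words (Theorem~\ref{Th:seq}).
\item The first and third bounds extend, with some loss in the constants of the
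lower order terms, to nonlinear smooth algorithms (Corollary~\ref{C:smooth}).
\end{itemize}
None of the lower bounds assumes a particular formula, a dependency graph, or
the use of inner products or orthogonal transformations.

Section~\ref{S:tgs} presents TGS and its performance model.
Section~\ref{S:model} sets up the lower bounds, which are proved in
Section~\ref{S:par} for parallel machines and in Section~\ref{S:seq} for
sequential ones. Section~\ref{S:related} discusses related work, and
Section~\ref{S:concl} lists open problems.

\section{Telescoped Gram--Schmidt - TGS}\label{S:tgs}

We describe the algorithm first, since it shows what the lower bounds have to
match. It stores differences of basis vectors, so that a single read can serve
an inner product with one vector and an update by another.

\subsection{Orthogonalization as a telescoping sum}

Let $q_1,\dots,q_j$ be the orthonormal basis obtained from $Y$ by
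Gram--Schmidt, let $s_i=q_i^Tx$, and put $q_i=0$ for all other $i$. Fix a set
$J$ of rows on one processor and an integer \emph{lag} $p\ge1$. Define
\[
d_i=(q_i-q_{i-p})_J\quad(1\le i\le j+p),\qquad
z_i=s_i+z_{i-p}\quad(1\le i\le j),
\]
with $z_i=0$ for $i\le0$. Summation by parts gives
\begin{equation}\label{E:update}
x_J+\sum_{i=1}^{j+p}d_iz_{i-p}
=x_J+\sum_{i=1}^j(q_i)_J(z_{i-p}-z_i)=\big((I-\Pi)x\big)_J .
\end{equation}
The contribution $e_i=(q_i)_J^Tx_J$ of these rows to $s_i$ satisfies
\begin{equation}\label{E:dot}
e_i=d_i^Tx_J+e_{i-p},\qquad e_i=0\ \text{ for } i\le0 .
\end{equation}
We store the vectors $d_i$ and the numbers $d_i^Td_{i'}$ for $i'<i\le j$.

The algorithm keeps a vector $y$, initially $x_J$. Suppose that the indices
$i\le i_0$ have been processed, so that $y=x_J+\sum_{i\le i_0}d_iz_{i-p}$, and
that $s_1,\dots,s_\ell$ are known. A \emph{sweep} processes the indices
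$i_0<i\le\ell+p$ while running down the rows once. It reads each entry of $d_i$
once and uses it twice: to accumulate $d_i^Ty$ with the old $y$ (if $i\le j$),
and to add $d_iz_{i-p}$ to $y$. Then
\[
d_i^Tx_J=d_i^Ty_{\rm old}-\sum_{i'\le i_0}(d_i^Td_{i'})\,z_{i'-p},
\]
and \eqref{E:dot} yields $e_i$ for every $i\le\min(j,\ell+p)$. Thus a sweep
produces local inner products $p$ columns ahead of the known coefficients. After
a sweep with $\ell=j$, the vector $y$ is the result \eqref{E:update}.

\subsection{Performance model for TGS}

Each processor divides its rows into two sets. For $W-3j-8$ \emph{resident}
rows, $y$ stays in fast memory. For the remaining \emph{streamed} rows, each
sweep reads and writes $y$. The two sets use different lags.

\begin{theorem}\label{Th:alg}
Let $n\ge j^2$ and $3j+8\le W\le n$. Let $S=K\nu$ for positive integers $K\le j$
and $\nu$. TGS computes $(I-\Pi)x$ with $S$ all-reduces and $\kappa=2j$, and the
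traffic of each processor is at most
\[
nj+\frac{Wj}S+(n-W)\Big(\frac jK+2K\Big)+O(n).
\]
\end{theorem}

\begin{proof}
Put $\ell_k=\lfloor kj/S\rfloor$. The $k$th all-reduce sums the local
contributions to $s_i$ for $\ell_{k-1}<i\le\ell_k$. The resident rows have lag
$\lceil j/S\rceil$ and are swept at the start and after every all-reduce. The
streamed rows have lag $\lceil j/K\rceil$ and are swept at the start and after
all-reduces $\nu,2\nu,\dots,K\nu$. Since
$\ell_{k+1}-\ell_k\le\lceil j/S\rceil$ and
$\ell_{k+\nu}-\ell_k\le\lceil j/K\rceil$, every contribution is ready when it is
needed. Both sets end with a sweep for $\ell_S=j$.

Besides the resident entries, fast memory holds $z$ and $e$ for each set, and a
few scratch words. The two sets share $j$ words for this purpose by keeping
$s_1,\dots,s_j$ and forming each $z_{i-p}=s_{i-p}+s_{i-2p}+\cdots$ when it is
used. The accumulator for $d_i^Ty$ occupies the place of $e_i$. So $3j+8$ words
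suffice.

A resident row costs $j+\lceil j/S\rceil+2$ transfers, and a streamed row costs
at most $j+\lceil j/K\rceil+2(K+1)$. The numbers $d_i^Td_{i'}$ cost at most
$j^2$ reads. There are $n-W+3j+8$ streamed rows, and the last $3j+8$ of these
add $O(j^2)=O(n)$ to the stated bound.
\end{proof}

With $2j$ more words of fast memory, the $z_i$ of both sets can be stored
instead of recomputed. TGS then performs $4nj+O(n+j^2)$ flops per processor, the
same as CGS to leading order.

\subsection{Comparison of TGS to alternative algorithms}

Define, with the minimum taken over real $K$,
\begin{equation}\label{E:excess}
\lambda=\min_{1\le K\le S}\Big(\frac jK+2K\Big),\qquad
\cE=\frac{Wj}S+(n-W)\lambda .
\end{equation}
Thus $\lambda=j/S+2S$ if $S\le\sqrt{j/2}$, and $\lambda=2\sqrt{2j}$ otherwise.

In the first case we take $K=S$ in Theorem~\ref{Th:alg}, and the traffic is
$nj+\cE+O(n)$. In the second we take $K=\lceil\sqrt{j/2}\,\rceil$, which gives
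the same bound when $K$ divides $S$. For other values of $S$ we round down to a
multiple of $K$, which at most doubles the term $Wj/S$. On one processor the
all-reduces are free, and $\nu=j$ gives traffic at most
\begin{equation}\label{E:sequp}
mj+2\sqrt{2j}\,(m-W)+O(m).
\end{equation}

For example, let $j=200$ and let $n$ be much larger than $W$ and $j^2$. The
first sweep does not change $y$, so a streamed row costs
$j+\lceil j/K\rceil+2K+1$ words. This is $305$, $259$ and $241$ words for $S=2$,
$4$ and $10$. CGS moves $403$ words per row with $S=1$. Modified Gram--Schmidt,
with each update fused to the next inner product, moves about $800$ with
$S=200$.

\section{The Model for Lower Bounds}\label{S:model}

Let $Y_a$ and $x_a$ be the $n$ rows of $Y$ and $x$ that belong to processor $a$,
and let $\cY_a$ be the range of $Y_a$. We write $t_+=\max(t,0)$.

\subsection{Linear programs}

A \emph{linear program} gives each processor a fixed sequence of instructions,
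acting on two kinds of words. \emph{Parameters} are smooth functions of $Y$.
\emph{Data words} are linear in $x$. At the start, fast memory is empty, and the
slow memory of processor $a$ holds $x_a$ and a \emph{table} of parameters. The
table can have any length, and its entries can depend on all of $Y$. An
instruction does one of the following.
\begin{enumerate}
\item It reads a word from slow memory, writes a word to slow memory, or
discards a word. We may assume that every write goes to a new location.
\item It computes any smooth function of the parameters in fast memory.
\item It computes a linear combination of the data words in fast memory, with
such functions as coefficients.
\item It sends a word from fast memory, or receives a word into fast memory.
\end{enumerate}

Synchronizations $1,\dots,S$ divide the instructions of each processor into
\emph{supersteps} $0,\dots,S$, with synchronization $k$ just before superstep
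$k$. Nothing is received in superstep $0$. A word received in superstep $k$ is
either an arbitrary parameter, or a linear combination of data words sent before
synchronization $k$, with arbitrary smooth functions of $Y$ as coefficients.
When $P=1$, nothing is sent or received.

At the end, the slow memory of processor $a$ must hold its rows of $(I-\Pi)x$.
We require this for all $x$, but only for $Y$ in some nonempty open set. The
bounds therefore cover algorithms that branch on finitely many comparisons of
parameters, since these follow a fixed path on some open set. Starting with
parameters already in fast memory would save at most $W$ reads. Linearity in $x$
is also assumed in \cite[\S5.3]{DGHL}, and we remove it in
Section~\ref{SS:nonlinear}.

\subsection{Counting parameters}

Each proof below involves finitely many smooth matrix functions $B$ of $Y$, with
$n$ rows each. We write $\cB$ for the range of $B$. By shrinking the open set,
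we may assume that every $Y_a$ has rank $j$ and that every matrix $[Y_a,B]$ has
constant rank. We then fix a point $Y$ of this set. A dot denotes the derivative
at $Y$ in a direction $\dot Y\in\RR^{m\times j}$.

\begin{lemma}\label{L:motion}
If $Y_a\gamma\in\cB$ and $\dot B=0$, then $\dot Y_a\gamma\in\cY_a+\cB$.
\end{lemma}

\begin{proof}
Write $Y_a\gamma=B\beta$. Since $[Y_a,B]$ has constant rank, $\gamma$ and
$\beta$ extend to smooth functions that satisfy this equation near $Y$.
Differentiating gives $\dot Y_a\gamma=B\dot\beta-Y_a\dot\gamma$.
\end{proof}

\begin{corollary}\label{C:count}
Let $B_1,\dots,B_j$ be smooth functions of one list of $N$ parameters, where
$B_i$ has at most $b_i$ columns. If there are linearly independent
$\gamma_1,\dots,\gamma_j\in\RR^j$ with $Y_a\gamma_i\in\cB_i$, then
$N\ge\sum_i(n-j-b_i)_+$.
\end{corollary}

\begin{proof}
Consider the linear map
\[
\dot Y\ \longmapsto\ \big(\dot Y_a\gamma_i \bmod (\cY_a+\cB_i)\big)_{i=1}^j .
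\]
It is onto, because the $\gamma_i$ are independent, so its rank is at least
$\sum_i(n-j-b_i)_+$. By Lemma~\ref{L:motion}, it vanishes whenever all $N$
parameters have derivative zero. Its rank is therefore at most $N$.
\end{proof}

\section{Lower Bounds for Parallel Orthogonalization}\label{S:par}

Throughout this section $P\ge2$. Put
\[
n'=n-j-\kappa,\qquad \mu=n'-W,
\]
and assume $n'\ge0$. We first show that every program has an implicit schedule
for $j$ directions, whether or not it ever forms an inner product. We then count
the parameters that this schedule forces it to read both before and after a
synchronization.

\subsection{The schedule hidden in a program}

Every data word on processor $a$ is a linear combination of $x_a$ and of the
data words that $a$ has received. Call its coefficient vector on $x_a$ its
\emph{gradient}. Likewise the output of $a$ is a linear combination of $x_a$ and
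of the received data words. Call the vector that multiplies a received word its
\emph{influence}. Both are vectors in $\RR^n$. Define
\begin{align*}
\Phi_a(k)&=\text{span of the gradients of words sent by $a$ before
synchronization $k$},\\
\Psi_a(k)&=\text{span of the influences of words received by $a$ after
synchronization $k$},
\end{align*}
with $\Phi_a(0)=\Psi_a(S+1)=\{0\}$. Each of these spaces is spanned by at most
$\kappa$ vectors. Put $\phi_a(k)=\dim(\cY_a\cap\Phi_a(k))$ and
$\psi_a(k)=\dim(\cY_a\cap\Psi_a(k))$.

\begin{lemma}\label{L:cross}
If $a\ne b$ and $0\le k\le S$, then $\phi_b(k)+\psi_a(k+1)\ge j$.
\end{lemma}

\begin{proof}
Take $x_b=\xi$ orthogonal to $\Phi_b(k)$, and let the other blocks of $x$ be
zero. By induction on the supersteps, every data word sent before
synchronization $k$ is zero, and so is every data word received before superstep
$k+1$. Hence the output of $a$ lies in $\Psi_a(k+1)$.

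That output is $-Y_a(Y^TY)^{-1}Y_b^T\xi$, which also lies in $\cY_a$. As $\xi$
varies, $Y_b^T\xi$ ranges over the orthogonal complement of
$\{\gamma:Y_b\gamma\in\Phi_b(k)\}$, a space of dimension $j-\phi_b(k)$. Since
$Y_a(Y^TY)^{-1}$ is injective, the claim follows.
\end{proof}

In particular $\phi_b(S)=j$ and $\psi_a(1)=j$. For $1\le i\le j$ we can
therefore define two times in $\{1,\dots,S\}$:
\[
\sigma_a(i)=\min\{k:\phi_a(k)\ge i\},\qquad
\tau_a(i)=\max\{k:\psi_a(k)\ge j-i+1\}.
\]
Lemma~\ref{L:cross} with $k=\sigma_b(i)-1$ gives
\begin{equation}\label{E:order}
\sigma_b(i)\le\tau_a(i)\qquad(a\ne b).
\end{equation}
Informally, processor $a$ cannot finish with the $i$th direction until every
other processor has reported on it.

Let $N_a^-(k)$ and $N_a^+(k)$ count the parameters that $a$ reads before and
after synchronization $k$, and let $N_a$ be their sum. Let $r_a(k,k')$ and
$w_a(k,k')$ count the data words that it reads and writes between
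synchronizations $k$ and $k'$.

\begin{lemma}\label{L:know}
For $1\le k\le S$,
\[
N_a^-(k)+\kappa\ge\sum_{i=1}^jf_a^-(i,k),\qquad
N_a^+(k)+W+\kappa\ge\sum_{i=1}^jf_a^+(i,k),
\]
where
\begin{align*}
f_a^-(i,k)&=\begin{cases}
n'&\text{if }\sigma_a(i)\le k,\\
\big(\mu-r_a(k,\sigma_a(i))\big)_+&\text{otherwise},
\end{cases}\\
f_a^+(i,k)&=\begin{cases}
n'&\text{if }\tau_a(i)\ge k,\\
\big(\mu-w_a(\tau_a(i),k)\big)_+&\text{otherwise}.
\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
The space $\{\gamma:Y_a\gamma\in\Phi_a(\sigma_a(i))\}$ has dimension at least
$i$. So we can choose independent vectors $\gamma_1,\dots,\gamma_j$, in this
order, with $Y_a\gamma_i\in\Phi_a(\sigma_a(i))$.

The gradient of any word formed before synchronization $k$ is a smooth function
of the parameters read or received up to then. There are at most
$N_a^-(k)+\kappa$ of these. If $\sigma_a(i)\le k$, let the columns of $B_i$ be
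the at most $\kappa$ gradients that span $\Phi_a(k)$. If $\sigma_a(i)>k$, add
the gradients of
\begin{itemize}
\item the data words in fast memory at synchronization $k$, and
\item the data words that are in slow memory at synchronization $k$ and are read
between it and synchronization $\sigma_a(i)$.
\end{itemize}
This adds at most $W+r_a(k,\sigma_a(i))$ columns. A data word sent during this
period is a combination of the words just listed and of received words, whose
gradients are zero. So in both cases $\Phi_a(\sigma_a(i))\subseteq\cB_i$, and
Corollary~\ref{C:count} gives the first inequality.

For the second, choose independent $\gamma_j,\dots,\gamma_1$, in this order,
with $Y_a\gamma_i\in\Psi_a(\tau_a(i))$. Regard the output of $a$ as a linear
function of the data words in its two memories at synchronization $k$ and of the
data words received later. The coefficient vectors of this function depend
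smoothly on the parameters that are in fast memory at that moment or are read or
received later. There are at most $N_a^+(k)+W+\kappa$ of these.

If $\tau_a(i)\ge k$, let the columns of $B_i$ be the influences that span
$\Psi_a(k)$. If $\tau_a(i)<k$, add the coefficient vectors of the data words in
fast memory at synchronization $k$, and of the data words written between
synchronizations $\tau_a(i)$ and $k$. This adds at most $W+w_a(\tau_a(i),k)$
columns. A word received during that period can affect the output only through
these words. So $\Psi_a(\tau_a(i))\subseteq\cB_i$, and Corollary~\ref{C:count}
applies again.
\end{proof}

\subsection{Passes over the basis}

Our first bound ignores the traffic caused by the vector.

\begin{theorem}\label{Th:passes}
A linear program with $P\ge2$ processors and $S$ synchronizations reads, on
average over the processors, at least
\[
\Big(1+\frac1S\Big)\big(j(n-j-\kappa)-W-2\kappa\big)
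\]
parameters.
\end{theorem}

\begin{proof}
The bound is trivial if $n'<0$. Otherwise fix $0\le k\le S$ and $a\ne b$. By
\eqref{E:order}, each $i$ satisfies $\sigma_b(i)\le k$ or $\tau_a(i)\ge k+1$.
With $N_b^-(0)=N_a^+(S+1)=0$, Lemma~\ref{L:know} gives
\[
N_b^-(k)+N_a^+(k+1)\ge jn'-W-2\kappa .
\]
Sum over $a$, taking $b=a+1$ modulo $P$. The left side becomes the number of
parameters read by all processors outside superstep $k$. Now sum over the $S+1$
values of $k$. Each read is counted exactly $S$ times, so
$S\sum_aN_a\ge(S+1)P(jn'-W-2\kappa)$.
\end{proof}

\subsection{The full tradeoff}

We now include the data words. A processor that moves few of them between two
synchronizations must read many parameters on both sides, and a quadratic
inequality adds up these costs.

\begin{theorem}\label{Th:full}
Let $P\ge2$, $n\ge j(j+\kappa)$ and $W\le n$. The traffic of a linear program
with $S$ synchronizations, averaged over the processors, is at least
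\[
nj+\Big(1-\frac2P\Big)^2\cE-8n ,
\]
where $\cE$ is defined in \eqref{E:excess}.
\end{theorem}

\begin{proof}
Since $j\ge2$, we have $\lambda\le j+2\le2j$. The hypothesis on $n$ gives
\begin{equation}\label{E:small}
jn'\ge nj-n,\qquad(n-n')\lambda\le2n,\qquad2\kappa\le n .
\end{equation}
If $\mu\le0$, then $\cE\le nj/S+2n$, while Theorem~\ref{Th:passes} gives traffic
at least $(1+1/S)nj-6n$. So assume $\mu>0$.

\emph{A common schedule.} For each $i$, let $t_i=\max_a\sigma_a(i)$. Choose a
processor $a_i$ that attains the maximum and any other processor $b_i$. Put
\[
G_a=\{i:a\ne a_i,\ a\ne b_i\},\qquad j_a=|G_a|,
\]
so that $\sum_aj_a=(P-2)j$. By \eqref{E:order}, for every $k$,
\[
f^-_{a_i}(i,k)+f^+_{b_i}(i,k)\ge n',\qquad
f^-_{b_i}(i,k)+f^+_{a_i}(i,k)\ge n' .
\]
If $i\in G_a$, then $\sigma_a(i)\le t_i\le\tau_a(i)$, again by \eqref{E:order}.
Hence $f_a^-(i,k)+f_a^+(i,k)\ge n'+\chi_a(k,t_i)$, where
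\[
\chi_a(k,t)=\begin{cases}
(\mu-r_a(k,t))_+&\text{if }k<t,\\
W+\mu&\text{if }k=t,\\
(\mu-w_a(t,k))_+&\text{if }k>t.
\end{cases}
\]
Adding the inequalities of Lemma~\ref{L:know} over all processors, we get
\[
\sum_a(N_a+W+2\kappa)\ge Pjn'+\sum_a\sum_{i\in G_a}\chi_a(k,t_i)
\qquad(1\le k\le S).
\]
Average this over $k=t_1,\dots,t_j$ and drop some nonnegative terms:
\begin{equation}\label{E:avg}
\sum_a(N_a+W+2\kappa)\ge Pjn'+\frac1j\sum_aX_a,\qquad
X_a=\sum_{i,i'\in G_a}\chi_a(t_{i'},t_i).
\end{equation}

\emph{Bounding $X_a$.} Fix $a$. Let $r_a$ and $w_a$ be its total numbers of data
reads and data writes. Let $\rho_i$ and $\omega_i$ be the numbers of these that
precede synchronization $t_i$. Pairing $(i,i')$ with $(i',i)$ gives
\[
X_a=W\,\#\{(i,i'):t_i=t_{i'}\}
+\frac12\sum_{i,i'}(\mu-|\rho_i-\rho_{i'}|)_+
+\frac12\sum_{i,i'}(\mu-|\omega_i-\omega_{i'}|)_+ ,
\]
with all indices in $G_a$. The $t_i$ take at most $S$ values, so the count in
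the first term is at least $j_a^2/S$.

Let $h$ be the sum of the indicator functions of the intervals
$[\rho_i,\rho_i+\mu]$ for $i\in G_a$. The first of the two sums equals
$\int h^2$, and $\int h=j_a\mu$. The intervals lie in $[0,r_a+\mu]$, and at most
$S$ of them are distinct. So the support of $h$ has measure at most $K_a\mu$,
where $K_a=\min(S,1+r_a/\mu)$. By the Cauchy--Schwarz inequality,
$\int h^2\ge j_a^2\mu/K_a$. The same argument applies to the writes, with
$K_a'=\min(S,1+w_a/\mu)$. Therefore
\[
X_a\ge j_a^2\Big(\frac WS+\frac\mu{2K_a}+\frac\mu{2K_a'}\Big),\qquad
r_a+w_a\ge\mu(K_a+K_a')-2\mu .
\]

\emph{Adding the costs.} Both $K_a$ and $K_a'$ lie in $[1,S]$, and $j_a\le j$.
By the definition of $\lambda$,
\[
\frac{X_a}j+r_a+w_a\ge\Big(\frac{j_a}j\Big)^2\Big(\frac{Wj}S+\mu\lambda\Big)-2\mu .
\]
By convexity, the average of $(j_a/j)^2$ is at least $(1-2/P)^2$. So
\eqref{E:avg} shows that the average of $N_a+r_a+w_a$ is at least
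\[
jn'+\Big(1-\frac2P\Big)^2\Big(\frac{Wj}S+\mu\lambda\Big)-(2\mu+W+2\kappa).
\]
Finally, $2\mu+W+2\kappa\le2n$, and $Wj/S+\mu\lambda=\cE-(n-n')\lambda$. The
theorem follows from \eqref{E:small}.
\end{proof}

Comparison with Theorem~\ref{Th:alg} gives the first three rows of
Table~\ref{T:summary}.

\section{Lower Bounds for Sequential Orthogonalization}\label{S:seq}

On one processor there is no partition of the rows to exploit. A program may
store arbitrary mixtures of the entries of $x$ and revisit them in any order. We
therefore cut the computation in time only, and we use the symmetry of $\Pi$ in
place of Lemma~\ref{L:cross}.

\subsection{Linear programs}

Let $\cY$ be the range of $Y$, and put
\[
g=j(m-j),\qquad L=m-j-2W .
\]
We use only the directions in $\cT=\{\dot Y:Y^T\dot Y=0\}$, a space of dimension
$g$. We identify $\dot Y\in\cT$ with $\Delta=\dot Y(Y^TY)^{-1}Y^T$. This matrix
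maps $\cY$ into $\cY^\perp$, vanishes on $\cY^\perp$, and satisfies
\[
\Delta Y\gamma=\dot Y\gamma,\qquad\dot\Pi=\Delta+\Delta^T .
\]
In particular $\dot Y\mapsto\dot\Pi$ is injective on $\cT$. Since $\Pi$ is a
smooth function of the table entries that are read, every program reads at least
$g$ of them.

A \emph{window} is a consecutive stretch of instructions. The next lemma says
that a window with little data traffic contributes almost nothing to this count.

\begin{lemma}\label{L:window}
If a window reads and writes at most $L$ data words in all, then at least $g-W$
parameters are read outside it.
\end{lemma}

\begin{proof}
Let the window read $r$ data words and write $w$. Its \emph{inputs} are the data
words in fast memory at its start, and the data words that it reads which were
then in slow memory. Its \emph{outputs} are the data words that it writes or
leaves in fast memory. There are at most $W+r$ inputs and $W+w$ outputs. The
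program expresses its result as
\begin{equation}\label{E:factor}
I-\Pi=F+AGB^T .
\end{equation}
Here $B^T$ maps $x$ to the inputs, $G$ maps the inputs to the outputs, and $A$
maps the outputs to the result. The matrix $F$ accounts for the words that
bypass the window in slow memory. The ranges of $A$ and $B$ satisfy
\begin{equation}\label{E:dims}
\dim\cA+\dim\cB\le2W+r+w\le m-j .
\end{equation}

Let $\theta_-$ list the parameters read before the window. Let $\theta_+$ list
those in fast memory at its end and those read after it. Then $B$ is a smooth
function of $\theta_-$, $A$ of $\theta_+$, and $F$ of both. Let
$\cK_\pm\subseteq\cT$ be the space of directions in which $\dot\theta_\pm=0$. We
claim that
\begin{equation}\label{E:kernels}
\dim\cK_-+\dim\cK_+\le g .
\end{equation}
This proves the lemma, since the two lists then have total length at least
$(g-\dim\cK_-)+(g-\dim\cK_+)\ge g$.

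Put $C=\cY\cap\cA\cap\cB$ and $c=\dim C$. Let $\pi$ map $\Delta\in\cT$ to its
restriction to $C$. Then $\dim\ker\pi=(j-c)(m-j)$.

Suppose that $\Delta\in\cK_-\cap\cK_+$. By \eqref{E:factor},
$\dot\Pi=-A\dot GB^T$. As $\dot\Pi$ is symmetric, its range lies in
$\cA\cap\cB$. The matrix $\Delta^T$ agrees with $\dot\Pi$ on $\cY^\perp$,
vanishes on $\cY$, and has its range in $\cY$. So its range lies in $C$, and
$\Delta$ vanishes on $C^\perp$. If also $\pi(\Delta)=0$, then $\Delta=0$. Thus
$\cK_-\cap\ker\pi$ and $\cK_+\cap\ker\pi$ meet only in zero, and their
dimensions add up to at most $(j-c)(m-j)$.

Next suppose that $\Delta\in\cK_-$, so that $\dot B=0$. By Lemma~\ref{L:motion},
$\Delta$ maps $C$ into $(\cY+\cB)\cap\cY^\perp=(I-\Pi)\cB$. Hence
$\dim\pi(\cK_-)\le c\dim\cB$. In the same way, $\dim\pi(\cK_+)\le c\dim\cA$.
Altogether,
\[
\dim\cK_-+\dim\cK_+\le(j-c)(m-j)+c(\dim\cA+\dim\cB),
\]
and \eqref{E:dims} gives \eqref{E:kernels}.
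\end{proof}

\begin{theorem}\label{Th:seq}
Suppose that a linear program on one processor reads $N$ parameters, and reads
and writes $V$ data words in all. If $L\ge1$, then
\begin{equation}\label{E:product}
(V+L)(N-g+W)\ge gL .
\end{equation}
For $m\ge j^2$ and any $W$, its traffic is at least
\[
mj+2\sqrt j\,(m-2W)-4m .
\]
\end{theorem}

\begin{proof}
Divide the program into at most $V/L+1$ windows, each with at most $L$ data
transfers. By Lemma~\ref{L:window}, each window reads at most $N-g+W$
parameters. So $g\le N\le(V/L+1)(N-g+W)$, which is \eqref{E:product}. By the
inequality of arithmetic and geometric means,
\[
N+V\ge g+2\sqrt{gL}-(L+W)\ge g+2\sqrt j\,L-m .
\]
The last expression is also a lower bound when $L\le0$, since $N\ge g$. It
remains to use $j^2\le m$ and $j^{3/2}\le m$.
\end{proof}

With \eqref{E:sequp}, this gives the last row of Table~\ref{T:summary}. When
$W=o(m)$, the upper and lower bounds on the second term differ by a factor of
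$\sqrt2$.

\subsection{Extensions to nonlinear programs}\label{SS:nonlinear}

A \emph{smooth program} may compute any smooth function of all the words in fast
memory. It may receive any smooth function of $Y$ and of the words sent in
earlier supersteps. It need only be correct on a nonempty open set of pairs
$(Y,x)$.

\begin{corollary}\label{C:smooth}
A smooth program with $P\ge2$ processors and $S$ synchronizations reads, on
average over the processors, at least
\[
\Big(1+\frac1S\Big)\big(j(n-j-2\kappa)-2W-4\kappa\big)
\]
words. For $P=1$ and $m\ge j^2$, the traffic of a smooth program is at least
$mj+\sqrt j\,(m-4W)-3m$.
\end{corollary}

\begin{proof}
Fix $x=x_0$ in the open set. Replace each word by its value at $x_0$, which is a
parameter. For each word other than a table entry, add its differential in $x$
at $x_0$, which is a data word. By the chain rule, the result is a linear
program for $I-\Pi$, with fast memory $2W$ and at most $2\kappa$ words exchanged
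per processor. It reads no more parameters than the original program reads
words, so Theorem~\ref{Th:passes} gives the first claim.

For the second, let the original traffic be $g+E$. At least $g$ of the transfers
are reads of table entries, because these entries determine $\Pi$. So the linear
program has $N-g\le E$ and $V\le E$. Put $L'=m-j-4W$. If $L'\ge1$, then
\eqref{E:product} gives $(E+L')(E+2W)\ge gL'$, and hence
\[
E\ge\sqrt{gL'}-\frac{L'+2W}2\ge\sqrt j\,L'-\frac m2 .
\]
The last expression is also a lower bound if $L'\le0$. Using $j^2\le m$ and
$j^{3/2}\le m$ completes the proof.
\end{proof}

Combining this with \eqref{E:sequp}, the optimal sequential traffic of a smooth
program is $mj+\Theta(m\sqrt j)$ for large $j$, $m\ge j^2$ and
$3j+8\le W\le m/8$.

\section{Related work}\label{S:related}

The use of Jacobian ranks to bound communication goes back to Abelson
\cite{Abelson}. Luo and Tsitsiklis \cite{LT} developed it for algebraic
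problems, and \cite[\S4]{DGHL} applied it to TSQR. Those results count the words
exchanged between processors. We use the ranks to count memory traffic, by
comparing what the past and the future of a computation each determine about the
basis. That comparison resembles the count of trellis states in coding theory
\cite{Forney}. Supersteps are due to Valiant \cite{Valiant}.

Dividing a computation into windows is the method of Hong and Kung \cite{HK}. It
was extended by Irony, Toledo and Tiskin \cite{ITT}, and by Ballard, Demmel,
Holtz and Schwartz \cite{BDHS}. As the last authors note, for matrix-vector
operations the resulting bound is weaker than the number of inputs and outputs,
which here is about $mj$. Solomonik, Carson, Knight and Demmel \cite{SCKD} prove
tradeoffs between synchronization and other costs for given dependency graphs.
Solomonik, Demmel and Hoefler \cite{SDH} bound the communication of given
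bilinear algorithms for symmetric contractions. Our bounds concern the function
being computed, and they leave both the algorithm and the stored representation
free. We know of no earlier bound of this kind for orthogonalization that
improves on counting inputs and outputs.

The closest algorithmic work is that of Dreier and Engwer \cite{DE}. They store
a Krylov basis in TSQR form and orthogonalize stably, with one synchronization
and two passes over the basis. Under the hypotheses of
Theorem~\ref{Th:passes}, no other representation could remove the second pass
for a single vector. Our sweep uses each entry of a matrix for a product with
the matrix and with its transpose, as do the fused kernels of Howell et al.\
\cite{Howell}.

Other methods save passes or synchronizations by changing the problem. Pipelined
and delayed schemes \cite{GAMV,Bielich} start on the next vector before the
current one is finished. Randomized Gram--Schmidt \cite{BG} orthogonalizes with
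respect to a sketched inner product. Our bounds do not apply to these methods.
They show that some such change is needed to approach one pass with one
synchronization.

\section{Conclusions and Open Problems}\label{S:concl}

For a tall basis, a small fast memory and short messages, orthogonalization with
$S$ synchronizations costs $1+1/S$ passes, whatever smooth representation is
used. Moving the vector puts a further limit on the savings, so that an excess
of order $\sqrt j$ words per row remains for every $S$. Several questions are
left open.

First, we have not found the sequential constant. For linear programs and
$W=o(m)$, it lies between $2$ and $2\sqrt2$, and Theorem~\ref{Th:seq} says
nothing new once $W\ge m/2$. We conjecture that \eqref{E:sequp} is optimal for
linear programs throughout the range of Theorem~\ref{Th:alg}. We also conjecture
that the factor $(1-2/P)^2$ can be removed from Theorem~\ref{Th:full}. Our proof
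of that theorem uses only the blocks of $\Pi$ that couple different processors.

Second, when $S>\sqrt{j/2}$ is not a multiple of $\lceil\sqrt{j/2}\,\rceil$, the
upper and lower bounds on the term $Wj/S$ differ by a further factor of up to
two.

Third, all our results are for exact arithmetic and one vector. We have not
analyzed the rounding errors of TGS, which matter most when $x$ lies close to
the range of $Y$. It would be useful to know whether reorthogonalization can
share its passes with the first projection, and how the tradeoff changes for a
block of vectors.

\begin{thebibliography}{99}

\bibitem{Abelson}
H.~Abelson, \emph{Lower bounds on information transfer in distributed
computations}, J. ACM, 27 (1980), pp.~384--392.

\bibitem{BG}
O.~Balabanov and L.~Grigori, \emph{Randomized Gram--Schmidt process with
application to GMRES}, SIAM J. Sci. Comput., 44 (2022), pp.~A1450--A1474.

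\bibitem{BDHS}
G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz, \emph{Minimizing communication
in numerical linear algebra}, SIAM J. Matrix Anal. Appl., 32 (2011),
pp.~866--901.

\bibitem{Bielich}
D.~Bielich, J.~Langou, S.~Thomas, K.~\'Swirydowicz, I.~Yamazaki, and
E.~G. Boman, \emph{Low-synch Gram--Schmidt with delayed reorthogonalization for
Krylov solvers}, arXiv:2104.01253, 2021.

\bibitem{DGHL}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou, \emph{Communication-optimal
parallel and sequential QR and LU factorizations}, arXiv:0808.2664, 2008.

\bibitem{DE}
N.-A. Dreier and C.~Engwer, \emph{A hardware-aware and stable orthogonalization
framework}, arXiv:2204.13393, 2022.

\bibitem{Forney}
G.~D. Forney, Jr., \emph{Dimension/length profiles and trellis complexity of
linear block codes}, IEEE Trans. Inform. Theory, 40 (1994), pp.~1741--1752.

\bibitem{GAMV}
P.~Ghysels, T.~J. Ashby, K.~Meerbergen, and W.~Vanroose, \emph{Hiding global
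communication latency in the GMRES algorithm on massively parallel machines},
SIAM J. Sci. Comput., 35 (2013), pp.~C48--C71.

\bibitem{HK}
J.-W. Hong and H.~T. Kung, \emph{I/O complexity: The red-blue pebble game}, in
Proc. 13th ACM Symposium on Theory of Computing, 1981, pp.~326--333.

\bibitem{Howell}
G.~W. Howell, J.~W. Demmel, C.~T. Fulton, S.~Hammarling, and K.~Marmol,
\emph{Cache efficient bidiagonalization using BLAS 2.5 operators}, ACM Trans.
Math. Software, 34 (2008), article 14.

\bibitem{ITT}
D.~Irony, S.~Toledo, and A.~Tiskin, \emph{Communication lower bounds for
distributed-memory matrix multiplication}, J. Parallel Distrib. Comput., 64
(2004), pp.~1017--1026.

\bibitem{LT}
Z.-Q. Luo and J.~N. Tsitsiklis, \emph{On the communication complexity of
distributed algebraic computation}, J. ACM, 40 (1993), pp.~1019--1047.

\bibitem{SCKD}
E.~Solomonik, E.~Carson, N.~Knight, and J.~Demmel, \emph{Trade-offs between
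synchronization, communication, and computation in parallel linear algebra
computations}, ACM Trans. Parallel Comput., 3 (2016), article 3.

\bibitem{SDH}
E.~Solomonik, J.~Demmel, and T.~Hoefler, \emph{Communication lower bounds of
bilinear algorithms for symmetric tensor contractions}, arXiv:1707.04618, 2017.

\bibitem{Valiant}
L.~G. Valiant, \emph{A bridging model for parallel computation}, Comm. ACM, 33
(1990), pp.~103--111.

\end{thebibliography}
\end{document}
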